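\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\hb}{\overline{h}}
\newcommand{\gb}{\overline{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}

\title[Existence of factorizable joint shift]{Existence of factorizable joint shift\\ for arbitrary source distributions}
\author{Claude}
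\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under factorizable joint shift (FJS), the density of the target distribution with respect to the source distribution is a function of the features times a function of the label. Tasche characterised FJS with given marginals by two equations, but left their solvability open. The equations form a Schr\"odinger system, for which the usual existence theorems require a joint density of features and label. We give a necessary and sufficient condition for solvability that is valid for every source distribution on every product of measurable spaces. It involves no assumption of domination, continuity or finite entropy. We also determine the source distributions for which FJS can fit the marginals of every equivalent target. They are exactly those under which an event that is almost determined both by the features and by the label is close to an event that is determined by both. For these sources, solvability is equivalent to a Hall-type condition on sets. For all other sources, the problem is generically unsolvable within their measure class.
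\end{abstract}

\maketitle

\section{Introduction}

A model that has been fitted to a source distribution $P$ of features $X$ and labels $Y$ is often applied under a different target distribution $Q$, of which at most the marginals can be observed. Recovering $Q$ then takes a structural assumption. Factorizable joint shift (FJS), due to He et al.~\cite{He}, is the assumption that $dQ/dP=\hb(X)\,\gb(Y)$. Covariate shift ($\gb=1$) and label shift ($\hb=1$) are special cases.

Tasche~\cite{Tasche26} (Theorem~3.5) characterised FJS on general feature and label spaces. Let $h$ and $g$ be the densities of the prescribed target marginals with respect to the source marginals. Then $\hb(X)\,\gb(Y)$ is the density of a distribution with these marginals if and only if
\begin{equation}\label{eq:system}
h(X)=\hb(X)\,E_P[\gb(Y)\,|\,X],\qquad g(Y)=\gb(Y)\,E_P[\hb(X)\,|\,Y].
\end{equation}
As Tasche points out, the theorem says nothing about existence or uniqueness of $\hb$ and $\gb$. He had established both for binary labels in~\cite{Tasche22}. The present paper decides both questions in the full generality of his theorem.

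Equations~\eqref{eq:system} are known elsewhere as the Schr\"odinger system. On finite spaces they describe matrix scaling, which is possible exactly under a Hall-type condition on the zero pattern (Brualdi~\cite{Brualdi}, Menon and Schneider~\cite{MS69}). On general spaces, the existence theory usually starts from a \emph{kernel}, i.e.\ a density of $P$ with respect to a product measure. Fortet~\cite{Fortet}, Beurling~\cite{Beurling}, Hobby and Pyke~\cite{HP} and L\'eonard~\cite{Leonard} treated positive kernels under boundedness or integrability conditions. R\"uschendorf and Thomsen~\cite{RT93} replaced these conditions by finite relative entropy. Ghosal et al.~\cite{GNB} dispensed with finite entropy for continuous positive kernels. The recent work of Brannan and Gerolin~\cite{BG} concerns kernels with integrable logarithm.

Theorem~3.5 of~\cite{Tasche26} does not assume a kernel, and often there is none. This happens if a non-atomic label is a function of the features, and it is typical when features and labels are infinite sequences. The entropy minimiser of Csisz\'ar~\cite{Csiszar} may still exist in such cases, but its density need not factorize (F\"ollmer and Gantert~\cite{FG}). Under finite entropy, closedness of the space of sums $u(X)+w(Y)$ is known to be sufficient for factorization (R\"uschendorf and Thomsen~\cite{RT93,RT97}; see also Cattiaux and Gamboa~\cite{CG}). We are not aware of earlier necessary and sufficient conditions for sources without a kernel. Our contributions are as follows.
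\begin{itemize}
\item A criterion for \emph{every} triple $(P,h,g)$. The system \eqref{eq:system} is solvable if and only if the solutions of an explicit relaxed system exist and stay bounded in probability. In that case they converge to a solution (Theorem~\ref{th:general}).
\item A Hall-type condition on sets that holds if and only if \eqref{eq:system} is solvable for all sources with the same null sets as $P$. If it fails, the solvable sources form a meagre set (Theorem~\ref{th:sets}).
\item An exact description of the sources, called \emph{rigid} below, for which FJS fits the marginals of every equivalent target. They are also exactly the sources for which the corresponding entropy minimisers always factorize (Theorem~\ref{th:rigid}).
\end{itemize}

Several of the ideas we use are borrowed. The clipped monotone iteration goes back to Fortet~\cite{Fortet}. Relaxed marginal constraints are standard in unbalanced transport (Chizat et al.~\cite{CPSV}), and our passage to the limit is modelled on Browder~\cite{Browder}. Truncating non-integrable potentials is a familiar device (e.g.\ Beiglb\"ock and Schachermayer~\cite{BS}). Rigidity adapts the notion of strong ergodicity of group actions. In that setting, Schmidt~\cite{Schmidt} related it to closedness of the space of coboundaries, and Moore and Schmidt~\cite{MooreSchmidt} characterised coboundaries by tightness.

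Section~\ref{se:setting} fixes the setting. The results are stated in Section~\ref{se:results} and illustrated in Section~\ref{se:examples}, and Section~\ref{se:conclusions} lists some open points. Appendix~\ref{se:aux} contains auxiliary results, from which the theorems are derived in Appendix~\ref{se:proofs}.

\section{Setting}\label{se:setting}

\subsection{The fitting problem}

Let $(\Omega_X,\mathcal H)$ and $(\Omega_Y,\mathcal G)$ be arbitrary measurable spaces. The source distribution $P$ is a probability measure on their product $\Omega$, with coordinate maps $X,Y$ and marginals $P_X,P_Y$. We call a probability measure $Q$ an \emph{FJS of $P$} if $dQ/dP=\hb(X)\,\gb(Y)$ for measurable functions $\hb,\gb$ with values in $[0,\infty)$. We write $Q\sim P$ if $Q$ and $P$ have the same null sets. The following is Problem~2 of~\cite{Tasche26} under the assumption of FJS.

\begin{problem}\label{pr:fit}
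Given probability measures $\mu=h\,P_X$ and $\nu=g\,P_Y$, find an FJS $Q$ of $P$ with $Q_X=\mu$ and $Q_Y=\nu$.
\end{problem}

\begin{assumption}\label{as:pos}
The densities $h$ and $g$ are positive.
\end{assumption}

Assumption~\ref{as:pos} is made throughout, and it costs no generality. Every $Q\ll P$ with marginals $\mu,\nu$ is concentrated on $S=\{h(X)>0,\,g(Y)>0\}$. So Problem~\ref{pr:fit} has no solution unless $P[S]>0$ and the marginals of $P[\,\cdot\,|\,S]$ dominate $\mu$ and $\nu$. If they do, they are equivalent to $\mu$ and $\nu$. As $S$ is a rectangle, replacing $P$ by $P[\,\cdot\,|\,S]$ then leaves the set of solutions $Q$ unchanged.

\subsection{Potentials}

It is convenient to treat both factors as a single function. Let $Z=\Omega_X\sqcup\Omega_Y$ be the disjoint union. Let $m$ be the measure on $Z$, of total mass $2$, that equals $\mu$ on $\Omega_X$ and $\nu$ on $\Omega_Y$. All sets considered below are measurable. A \emph{potential} is a measurable function $v:Z\to\mathbb R$, and we put
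\[
\nabla v=v(X)-v(Y),\qquad P^v=e^{\nabla v}P .
\]
The associated factors are $\hb=e^{v}$ on $\Omega_X$ and $\gb=e^{-v}$ on $\Omega_Y$. Random variables that are $P$-a.s.\ of the form $\nabla v$ are called \emph{gradients}. They are just the sums $u(X)+w(Y)$, and they include the constants.

We call $v$ \emph{admissible} if $P^v$ is finite. Its \emph{residual} $r_v$ and its marginal error $\delta(v)$ are then defined by
\[
r_v=\frac{dP^v_X}{d\mu}-1\ \text{ on }\Omega_X,\qquad r_v=1-\frac{dP^v_Y}{d\nu}\ \text{ on }\Omega_Y,\qquad \delta(v)=\int|r_v|\,dm .
\]
Factors that satisfy \eqref{eq:system} are a.s.\ positive. Hence \eqref{eq:system} amounts to $r_v=0$, in which case we call $v$ a \emph{solution}. A sequence of potentials is \emph{tight} if $\sup_n m[|v_n|>L]\to0$ as $L\to\infty$. Convergence in measure refers to $m$. Neither notion depends on the choice of the positive densities $h$ and $g$.

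\subsection{Common sets and rigidity}

For $D=A\sqcup B\subset Z$, with $A\subset\Omega_X$ and $B\subset\Omega_Y$, define
\[
\partial^+D=\{X\in A,\,Y\notin B\},\qquad \partial D=\{X\in A\}\,\triangle\,\{Y\in B\},\qquad \Lambda(D)=\mu[A]-\nu[B].
\]
A set $C\subset Z$ is \emph{common} if $P[\partial C]=0$. It describes an event that can be read off from the features as well as from the label. The common sets form a $\sigma$-algebra $\I$. Looking at level sets shows that a potential $c$ is $\I$-measurable if and only if $\nabla c=0$ a.s., and we call such potentials common too. Put
\[
\dist(D)=\inf_{C\in\I}m[D\,\triangle\, C].
\]

\begin{definition}\label{de:rigid}
The source distribution $P$ is \emph{rigid} if $P[\partial D_n]\to0$ implies $\dist(D_n)\to0$, for every sequence of sets $D_n\subset Z$.
\end{definition}

\begin{definition}\label{de:hall}
The triple $(P,\mu,\nu)$ satisfies condition (H) if, for every sequence $D_n\subset Z$,
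\[
P[\partial^+D_n]\to0\quad\Longrightarrow\quad\limsup_n\Lambda(D_n)\le0 .
\]
It satisfies condition (H$+$) if (H) holds and, in addition,
\[
P[\partial^+D_n]\to0\ \text{ and }\ \Lambda(D_n)\to0\quad\Longrightarrow\quad\dist(D_n)\to0 .
\]
\end{definition}

Condition (H) is an asymptotic Hall condition. If features in $A$ almost always come with labels in $B$, then the target cannot give $A$ noticeably more mass than $B$. Condition (H$+$) allows near equality only close to common sets.

Equivalent finite measures have the same sequences of sets with measure tending to zero. Therefore rigidity, (H) and (H$+$) depend on $P$ only through its null sets, and rigidity does not depend on $h$ and $g$.

\section{Existence and uniqueness of FJS}\label{se:results}

\subsection{A criterion for arbitrary source distributions}

For $0<\eps<1$ we relax \eqref{eq:system} to
\begin{equation}\label{eq:relaxed}
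\begin{split}
h(X)\left(1+\eps\,\frac{1-\hb(X)}{1+\hb(X)}\right)&=\hb(X)\,E_P[\gb(Y)\,|\,X],\\
g(Y)\left(1+\eps\,\frac{1-\gb(Y)}{1+\gb(Y)}\right)&=\gb(Y)\,E_P[\hb(X)\,|\,Y].
\end{split}
\end{equation}
In terms of potentials, \eqref{eq:relaxed} reads
\[
r_v=-\eps\,\theta(v),\qquad\text{where }\ \theta(t)=\tanh(t/2).
\]
Because $\theta$ is bounded, no integrability of the potentials will be needed.

\begin{theorem}\label{th:general}
For every source distribution $P$ the following statements hold.
\begin{enumerate}
\item[(i)] Any two solutions differ by a common potential. In particular, at most one FJS of $P$ has the marginals $\mu$ and $\nu$.
\item[(ii)] The following are equivalent:
\begin{enumerate}
\item[(a)] Condition \emph{(H)} holds.
\item[(b)] The relaxed system \eqref{eq:relaxed} is solvable for every $\eps\in(0,1)$.
\item[(c)] There are distributions $Q_n\ll P$ whose marginals converge to $\mu$ and $\nu$ in total variation.
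\end{enumerate}
In this case the potential $v_\eps$ that solves \eqref{eq:relaxed} is $m$-a.e.\ unique.
\item[(iii)] The following are equivalent:
\begin{enumerate}
\item[(a)] Some FJS of $P$ has the marginals $\mu$ and $\nu$.
\item[(b)] Condition \emph{(H)} holds and $v_\eps$ converges in measure to a potential $v$ as $\eps\downarrow0$.
\item[(c)] Condition \emph{(H)} holds and $(v_{\eps_n})$ is tight for some sequence $\eps_n\downarrow0$.
\end{enumerate}
In this case $v$ is a solution, and $P^{v_\eps}\to P^v$ in total variation.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{se:proofs}. Part~(i) follows from a standard comparison argument and is included for completeness.

\begin{remark}
Under the standing assumption of~\cite{Tasche26}, $\mu$ and $\nu$ are the marginals of some $Q\ll P$. Then (H) holds automatically. After normalisation, $P^{v_\eps}$ is an FJS of $P$ whose marginal densities agree with $h$ and $g$ almost everywhere up to a factor of at most $(1+\eps)/(1-\eps)$. So an arbitrarily good uniform fit is always possible, and only the exact fit can fail. The proof constructs $v_\eps$ from a damped and clipped version of the alternating iteration in Section~3.4 of~\cite{Tasche26}.
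\end{remark}

\subsection{A criterion in terms of sets}

For finite matrices, solvability depends only on the marginals and the zero pattern. The next theorem shows exactly how much of this survives in general. Let $\mathcal P=\{P':P'\sim P\}$ be the set of all source distributions with the same null sets as $P$, equipped with the total variation distance.

\begin{theorem}\label{th:sets}
For every source distribution $P$ the following are equivalent:
\begin{enumerate}
\item[(a)] Condition \emph{(H$+$)} holds.
\item[(b)] Every $P'\in\mathcal P$ has an FJS with marginals $\mu$ and $\nu$.
\item[(c)] The set of $P'\in\mathcal P$ that have an FJS with marginals $\mu$ and $\nu$ is not meagre in $\mathcal P$.
\item[(d)] $P$ is rigid, and some distribution $Q\sim P$ has the marginals $\mu$ and $\nu$.
\end{enumerate}
Under these conditions, let $v$ be a solution and let $v_n$ be any admissible potentials with $\delta(v_n)\to0$. Then $P^{v_n}\to P^v$ in total variation, and $v_n-c_n\to v$ in measure for suitable common potentials $c_n$.
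\end{theorem}

Theorem~\ref{th:sets} is proved in Appendix~\ref{se:proofs}. Note that a solution $Q$ of Problem~\ref{pr:fit} is equivalent to $P$. So for rigid $P$, condition (H$+$) is necessary and sufficient for solvability. The last statement of the theorem then shows that every fitting procedure with positive factors and vanishing marginal errors converges to the right limit. Other criteria for the existence of some $Q\sim P$ with given marginals, without regard to factorization, were given by Berti et al.~\cite{BPRS}.

\subsection{The sources for which FJS always fits}

We write $\KL(Q\,\|\,P)$ for the relative entropy of $Q$ with respect to $P$.

\begin{theorem}\label{th:rigid}
For every source distribution $P$ the following are equivalent:
\begin{enumerate}
\item[(a)] $P$ is rigid.
\item[(b)] Every distribution $Q\sim P$ has the same marginals as some FJS of $P$.
\item[(c)] For every $Q\sim P$ with $\KL(Q\,\|\,P)<\infty$, the minimum of $\KL(\,\cdot\,\|\,P)$ over the distributions with the marginals of $Q$ is attained at an FJS of $P$.
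\item[(d)] Every $Q\sim P$ with $E_P[(dQ/dP)^p]<\infty$ for all $p\in\mathbb R$ has the same marginals as some FJS of $P$.
\item[(e)] The space of sums $u(X)+w(Y)$, with $u,w$ real-valued and measurable, is closed under convergence in $P$-probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. The equivalence of (a) and (e) is the counterpart of Schmidt's result~\cite{Schmidt}. The main content of the theorem is the link to (b)--(d). For a rigid source, no integrability of $dQ/dP$ is needed. For any other source, even finite moments of all positive and negative orders are not enough.

\section{Examples}\label{se:examples}

\begin{proposition}\label{pr:examples}
The source distribution $P$ is rigid if it is equivalent to a distribution with one of the following properties:
\begin{enumerate}
\item[(i)] It is absolutely continuous with respect to the product of its marginals.
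\item[(ii)] $Y$ is a.s.\ a measurable function of $X$, or $X$ is a.s.\ a measurable function of $Y$.
\item[(iii)] The maximal correlation $\rho=\sup_{u,w}\operatorname{corr}(u(X),w(Y))$ is less than $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $P$ itself has the property and that $h=g=1$. Let $D_n=A_n\sqcup B_n$ with $P[\partial D_n]\to0$.

(i) Every subsequence has a further subsequence along which $\one_{D_n}$ converges weakly in $L^2(m)$ to some $k$ with $0\le k\le1$. Indicators of rectangles span a dense subspace of $L^1(P_X\otimes P_Y)$. Hence, along this subsequence,
\[
P[\partial D_n]\to E_P\bigl[k(X)(1-k(Y))+(1-k(X))\,k(Y)\bigr].
\]
The limit vanishes, so $k(X)=k(Y)\in\{0,1\}$ a.s. Thus $k=\one_C$ with $C\in\I$, and weak convergence gives $m[D_n\triangle C]\to0$.

(ii) If $Y=T(X)$ a.s., then $C_n=T^{-1}(B_n)\sqcup B_n$ is common and $m[D_n\triangle C_n]=P[\partial D_n]$. The other case is symmetric.

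(iii) We have $P[\partial D_n]\ge\var(\nabla\one_{D_n})\ge(1-\rho)\bigl(\var\one_{A_n}(X)+\var\one_{B_n}(Y)\bigr)$, and also $P[\partial D_n]\ge|P_X[A_n]-P_Y[B_n]|$. Hence $\min(m[D_n],m[Z\setminus D_n])\to0$.
\end{proof}

Case (i) is the kernel case, which is Assumption~B.6 of~\cite{Tasche26} and includes categorical labels. It shows that Theorem~\ref{th:sets} contains, for instance, the existence statement in Corollary~2.6 of Ghosal et al.~\cite{GNB}. The next two examples concern sources that need not have a kernel.

\begin{example}[Gaussian sequences]
Let $X=(X_k)_{k\ge1}$ and $Y=(Y_k)_{k\ge1}$, where the pairs $(X_k,Y_k)$ are independent and bivariate standard normal with correlations $\rho_k\in[0,1)$. Then \emph{$P$ is rigid if and only if $\sup_k\rho_k<1$.}

To see this, let $H_a$ be the orthonormal products of Hermite polynomials, indexed by finitely supported multi-indices $a$. They satisfy $E_P[H_a(X)H_b(Y)]=\one_{\{a=b\}}\prod_k\rho_k^{a_k}$. So the maximal correlation is $\sup_k\rho_k$, and Proposition~\ref{pr:examples}~(iii) gives one direction. Since $\prod_k\rho_k^{a_k}<1$ for $a\neq0$, the same formula shows that $\I$ is trivial. For $D_k=\{x_k>0\}\sqcup\{y_k>0\}$ and $h=g=1$ we therefore have $\dist(D_k)=1$, while $P[\partial D_k]=\arccos(\rho_k)/\pi$. This gives the other direction.

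If $\rho_k=\rho\in(0,1)$ for all $k$, then $P$ is singular with respect to $P_X\otimes P_Y$ by the law of large numbers. Nevertheless, the marginals of every $Q\sim P$ are fitted by exactly one FJS, whether or not the entropy is finite. If $\rho_k\to1$, the fit fails for some $Q$ whose density has moments of all orders. This is the kind of infinite-dimensional failure exhibited by F\"ollmer and Gantert~\cite{FG}.
\end{example}

\begin{example}[A rotation]\label{ex:rotation}
Let $X$ be uniform on $\mathbb R/\mathbb Z$ and let $\beta$ be irrational. Given $X=x$, let $Y=x$ with probability $p(x)\in(0,1)$ and $Y=x+\beta$ otherwise. Let $\mu$ and $\nu$ be uniform.

A distribution $Q\ll P$ with $Q_X=\mu$ is described by $q(x)=Q[Y=X\,|\,X=x]$. It has $Q_Y=\nu$ if and only if $q(x)=q(x-\beta)$ a.e., that is, if and only if $q$ is constant. So equivalent distributions with the required marginals always exist. An FJS must satisfy $\hb(x)\gb(x)p(x)=q$ and $\hb(x)\gb(x+\beta)(1-p(x))=1-q$. Hence Problem~\ref{pr:fit} is solvable if and only if
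\[
\log\frac{p(x)}{1-p(x)}=c+u(x+\beta)-u(x)\quad\text{a.e.}
\]
for a constant $c$ and a measurable function $u$. Problem~\ref{pr:fit} thus contains the measurable coboundary problem for rotations. This explains why the general criterion in Theorem~\ref{th:general}~(iii) is a tightness condition, like that of Moore and Schmidt~\cite{MooreSchmidt}.
\end{example}

\section{Concluding remarks}\label{se:conclusions}

The characterisation of FJS in~\cite{Tasche26} has been completed to an existence and uniqueness theorem without any additional hypothesis. For rigid sources, the familiar picture from matrix scaling carries over: FJS fits two marginals as soon as any equivalent distribution does, and the fit is stable. For all other sources, approximate fits of any accuracy remain available, but their factors may fail to be tight.

We have not addressed rates of convergence as $\eps\downarrow0$, the convergence of the undamped iteration of~\cite{Tasche26}, or estimation from samples. Our comparison argument also relies on there being exactly two factors, so models with more factors would need a different approach.

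\appendix

\section{Auxiliary results}\label{se:aux}

For admissible $v$ and a bounded potential $z$, the definition of $r_v$ gives
\begin{equation}\label{eq:parts}
\int\nabla z\,dP^v=\int_{\Omega_X}z\,d\mu-\int_{\Omega_Y}z\,d\nu+\int z\,r_v\,dm .
\end{equation}
In particular, $\int r_v\,dm=0$. If $P^{v_n}\to P^v$ in total variation, then $r_{v_n}\to r_v$ in $L^1(m)$. We also use the elementary inequality
\begin{equation}\label{eq:elementary}
(e^a-1)\,b\ \ge\ (1-e^{-|b|})\,|b|\qquad\text{if }ab\ge0\text{ and }|b|\le|a|.
\end{equation}

\textbf{Centring.} Conditioning on $\I$ is understood under the probability measure $m/2$. Let $p$ be the conditional probability of $D$ given $\I$. Then $m[D\triangle C]=\int_C(1-p)\,dm+\int_{Z\setminus C}p\,dm$ for $C\in\I$, and so
\begin{equation}\label{eq:dist}
\dist(D)=\int\min(p,1-p)\,dm .
\end{equation}
We call $v$ \emph{centred} if both $\{v>0\}$ and $\{v<0\}$ have conditional probability at most $1/2$ given $\I$. Subtracting a conditional median centres any potential and does not change its gradient. For centred $v$, \eqref{eq:dist} shows that $\dist(\{v>s\})$ equals $m[v>s]$ if $s>0$, and $m[v\le s]$ if $s<0$. Consequently,
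\begin{equation}\label{eq:centred}
m[|v|>L]\ \le\ \dist(\{v>s\})+\dist(\{v>s'\})\qquad\text{whenever }-L<s'<0<s<L .
\end{equation}

\textbf{Weak limits.} Every uniformly bounded sequence of potentials $k_n$ has a subsequence that converges weakly in $L^2(m)$, say to $k$. By boundedness, the convergence then holds against all test functions in $L^1(m)$. For $\xi\in L^1(P)$ we have $E_P[\xi\,k_n(X)]=\int k_n\,E_P[\xi\,|\,X=\cdot\,]\,h^{-1}d\mu$, and similarly for $Y$. Hence $k_n(X)\to k(X)$ and $k_n(Y)\to k(Y)$ weakly in $L^2(P)$ along the subsequence.

\begin{lemma}\label{le:monotone}
For admissible $v$ and $w$, the random variable $(e^{\nabla v}-e^{\nabla w})\,\nabla\theta(v-w)$ is non-negative and vanishes only where $\nabla v=\nabla w$. Moreover,
\[
E_P\bigl[(e^{\nabla v}-e^{\nabla w})\,\nabla\theta(v-w)\bigr]=\int(r_v-r_w)\,\theta(v-w)\,dm .
\]
Here $\nabla\theta(z)$ denotes the gradient of the potential $\theta\circ z$.
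\end{lemma}

\begin{proof}
Both factors have the sign of $\nabla v-\nabla w$, because $\exp$ and $\theta$ are strictly increasing. For the identity, apply \eqref{eq:parts} to $v$ and to $w$ with $z=\theta(v-w)$, and subtract.
\end{proof}

The next lemma takes the place of an entropy bound.

\begin{lemma}\label{le:level}
Let $P^v[\Omega]\le3$. Then every open interval of length $L$ contains a number $s$ such that $D_s=\{v>s\}$ satisfies
\[
P[\partial^+D_s]\le\frac2L\qquad\text{and}\qquad\Lambda(D_s)+\int_{D_s}r_v\,dm\ge-\frac2L .
\]
\end{lemma}

\begin{proof}
Put $\gamma(s)=P^v[v(X)\le s<v(Y)]$, and note that $\partial^+D_s=\{v(Y)\le s<v(X)\}$. Fubini's theorem and the bounds $t^+\le e^{t-1}$ and $t^-e^t\le e^{-1}$ give
\[
\int_{\mathbb R}\bigl(P[\partial^+D_s]+\gamma(s)\bigr)\,ds=E_P\bigl[(\nabla v)^++(\nabla v)^-e^{\nabla v}\bigr]\le\frac4e<2 .
\]
So the integrand is at most $2/L$ at some point $s$ of the interval. By \eqref{eq:parts}, we have $\Lambda(D_s)+\int_{D_s}r_v\,dm=\int\nabla\one_{D_s}\,dP^v\ge-\gamma(s)$.
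\end{proof}

\begin{lemma}\label{le:almost}
Let $k_n$ be potentials with $\nabla k_n\to0$ in $P$-probability.
\begin{enumerate}
\item[(i)] If the $k_n$ are uniformly bounded, then every weak limit of a subsequence is common.
\item[(ii)] If $0\le k_n\le1$, then $\liminf_n\int|k_n-\one_D|\,dm\ge\dist(D)$ for every $D\subset Z$.
\item[(iii)] If $P$ is rigid and the $k_n$ are centred, then $k_n\to0$ in measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $k$ is such a limit, then $\nabla k$ is a weak limit of the $\nabla k_n$ and hence zero.

(ii) We have $|k_n-\one_D|=\one_D(1-k_n)+(1-\one_D)k_n$. Pass to a subsequence that realises the lower limit and converges weakly to some $k$. By (i), $k$ is $\I$-measurable. With $p$ as in \eqref{eq:dist}, the lower limit therefore equals $\int\bigl(p(1-k)+(1-p)k\bigr)dm\ge\dist(D)$.

(iii) Fix $\eta>0$. Then $\int_{-\eta}^{\eta}P[\partial\{k_n>s\}]\,ds\le E_P[\min(|\nabla k_n|,2\eta)]\to0$. So there are $s_n\in(0,\eta)$ and $s_n'\in(-\eta,0)$ with $P[\partial\{k_n>s_n\}]\to0$ and $P[\partial\{k_n>s_n'\}]\to0$. Rigidity and \eqref{eq:centred} give $m[|k_n|>\eta]\to0$.
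\end{proof}

\begin{lemma}\label{le:gradient}
If $(v_n)$ is tight and $\nabla v_n\to\psi$ in $P$-probability, then $\psi$ is a gradient.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\theta(v_n-t)$ converges weakly to some $F_t$ for every rational $t$. Weak limits preserve a.e.\ inequalities. Hence, for $m$-a.e.\ $\zeta\in Z$, the map $t\mapsto F_t(\zeta)\in[-1,1]$ is non-increasing and $1$-Lipschitz, and we extend it continuously to $\mathbb R$. By tightness, $\int F_t\,dm\to\mp2$ as $t\to\pm\infty$, so that $F_t\to\mp1$ a.e. Therefore
\[
v(\zeta)=\inf\{t:F_t(\zeta)\le0\}
\]
is measurable and a.e.\ finite. For rational $t$ and $q$ we have
\[
\bigl|\theta(v_n(X)-t-q)-\theta(v_n(Y)-t)\bigr|\le\min(|\nabla v_n-q|,2).
\]
The right-hand side converges in $L^2(P)$. Taking weak limits shows that a.s.\ $|F_{t+q}(X)-F_t(Y)|\le|\psi-q|$ for all rational $t,q$. By continuity, a.s.\ $F_{t+\psi}(X)=F_t(Y)$ for all real $t$. Thus $v(X)=v(Y)+\psi$.
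\end{proof}

\begin{lemma}\label{le:compact}
Let $(v_n)$ be a tight sequence of admissible potentials.
\begin{enumerate}
\item[(i)] If $(r_{v_n})$ is uniformly $m$-integrable, then $(e^{\nabla v_n})$ is uniformly $P$-integrable.
\item[(ii)] If $\delta(v_n)\to0$, then there is a solution $v$ such that $\nabla v_n\to\nabla v$ in $P$-probability and $P^{v_n}\to P^v$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\nabla v_n>2L$, then $|v_n(X)|>L$ or $|v_n(Y)|>L$. Hence
\[
P^{v_n}[\nabla v_n>2L]\le\int_{\{|v_n|>L\}}(1+|r_{v_n}|)\,dm ,
\]
and this tends to zero as $L\to\infty$, uniformly in $n$.

(ii) By Lemma~\ref{le:monotone}, the non-negative random variable $(e^{\nabla v_n}-e^{\nabla v_k})\nabla\theta(v_n-v_k)$ has expectation at most $\delta(v_n)+\delta(v_k)$. On the event that $|v_n|$ and $|v_k|$ are at most $L$ at both $X$ and $Y$, it is at least $e^{-2L}\theta'(2L)(\nabla v_n-\nabla v_k)^2$. By tightness, the probability of this event tends to $1$ as $L\to\infty$, uniformly in $n$ and $k$. So $(\nabla v_n)$ is Cauchy in probability, and by Lemma~\ref{le:gradient} its limit is a gradient $\nabla v$. By (i), $e^{\nabla v_n}\to e^{\nabla v}$ in $L^1(P)$. Hence $r_v=\lim_n r_{v_n}=0$.
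\end{proof}

\begin{lemma}\label{le:bad}
Suppose that $P$ is not rigid. Then there are potentials $w_n$ and random variables $\psi$ and $N$ with the following properties: $\nabla w_n\to\psi$ a.s., $|\nabla w_n|\le N$, $E_P[e^{pN}]<\infty$ for all $p>0$, and $\psi$ is not a gradient.
\end{lemma}

\begin{proof}
There is $\alpha>0$ such that $P[\partial D]$ takes arbitrarily small values on sets with $\dist(D)\ge\alpha$. Choose sets $D_k$ and numbers $\eta_k>0$, $k\ge1$, recursively as follows. First take $D_k$ with $\dist(D_k)\ge\alpha$ and
\[
P[\partial D_k]\le\min\bigl(\exp(-8^k),\,2^{-k}\eta_1,\dots,2^{-k}\eta_{k-1}\bigr).
\]
Then, by Lemma~\ref{le:almost}~(ii), take $\eta_k$ so small that
\begin{equation}\label{eq:eta}
P[\partial D']\le\eta_k\quad\Longrightarrow\quad m[D'\triangle D_k]\ge\alpha/2 .
\end{equation}
Put $w_n=\sum_{k\le n}4^k\one_{D_k}$ and $N=\sum_k4^k\one_{\partial D_k}$, so that $|\nabla w_n|\le N$. Almost surely, only finitely many of the events $\partial D_k$ occur, so $\psi=\lim_n\nabla w_n$ exists. If $\partial D_k$ is the last one to occur, then $N\le2\cdot4^k$. Hence $E_P[e^{pN}]\le1+\sum_k\exp(2p\,4^k-8^k)<\infty$.

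Suppose that $\psi=\nabla v$, and let $D_k'=\{w_k-v>\tfrac23\,4^k\}$. Outside $\bigcup_{j>k}\partial D_j$ we have $\nabla(w_k-v)=0$ a.s. Therefore $P[\partial D_k']\le\sum_{j>k}2^{-j}\eta_k\le\eta_k$. On the other hand, $0\le w_{k-1}<4^k/3$ implies $D_k'\triangle D_k\subset\{|v|\ge4^k/3\}$. So $m[D_k'\triangle D_k]\to0$, which contradicts \eqref{eq:eta}.
\end{proof}

\section{Proofs of the theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\textbf{Part (i).} If $r_v=r_w=0$, then Lemma~\ref{le:monotone} gives $\nabla v=\nabla w$ a.s.

\textbf{Part (ii).} If $v$ and $w$ both solve \eqref{eq:relaxed}, then Lemma~\ref{le:monotone} gives $\int(\theta(v)-\theta(w))\,\theta(v-w)\,dm\le0$. The integrand is positive wherever $v\ne w$, so $v=w$ a.e.

(b)$\Rightarrow$(c). We have $\delta(v_\eps)\le2\eps$, so it suffices to normalise the measures $P^{v_\eps}$.

(c)$\Rightarrow$(a). There are numbers $\delta_k\to0$ with $\Lambda(D)\le Q_k[\partial^+D]+\delta_k$ for all $D$. If $P[\partial^+D_n]\to0$, then $Q_k[\partial^+D_n]\to0$ for each fixed $k$. This gives (H).

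(a)$\Rightarrow$(b). Fix $\eps$. The proof has three steps.

\emph{Step 1: a clipped system.} Let $K\in\mathbb N$. We update a potential $v$ with values in $[-K,K]$ alternately on $\Omega_X$ and on $\Omega_Y$. At $x\in\Omega_X$ and at $y\in\Omega_Y$ respectively, the new value is the zero of
\begin{align*}
t&\mapsto e^{t}\,\frac{E_P[e^{-v(Y)}\,|\,X=x]}{h(x)}-1+\eps\,\theta(t),\\
t&\mapsto 1-e^{-t}\,\frac{E_P[e^{v(X)}\,|\,Y=y]}{g(y)}+\eps\,\theta(t),
\end{align*}
projected onto $[-K,K]$. Both functions are continuous and strictly increasing in $t$, and they change sign. Their zeros depend continuously on the conditional expectations and do not decrease when $v$ increases. Starting from $v=-K$ on $\Omega_Y$, the iterates therefore increase a.e.\ to a limit $u_K$. By dominated convergence, $u_K$ is a fixed point of both updates. Hence $b_K=r_{u_K}+\eps\,\theta(u_K)$ satisfies
\[
b_K\le0\ \text{ on }\{u_K>-K\},\qquad b_K\ge0\ \text{ on }\{u_K<K\}.
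\]
It follows that $b_K=0$ on $\{|u_K|<K\}$, that $r_{u_K}$ has the sign of $-u_K$, and that
\begin{equation}\label{eq:abs}
|r_{u_K}|=|b_K|+\eps\,|\theta(u_K)| .
\end{equation}
On the event $\{\nabla u_K>0\}$ we have $u_K(X)>-K$, so this event has $P^{u_K}$-measure at most $1+\eps$. Its complement has $P^{u_K}$-measure at most $1$. Thus $P^{u_K}[\Omega]\le3$.

\emph{Step 2: a bound uniform in $K$.} By (H),
\[
\kappa(L)=\frac2L+\sup\Bigl\{\Lambda(D):P[\partial^+D]\le\frac2L\Bigr\}\ \longrightarrow\ 0\qquad(L\to\infty).
\]
Apply Lemma~\ref{le:level} to $u_K$ on the intervals $(L,2L)$ and $(-2L,-L)$. This yields $s$ and $s'$ in these intervals with
\[
-\int_{\{u_K>s\}}r_{u_K}\,dm\le\kappa(L),\qquad \int_{\{u_K\le s'\}}r_{u_K}\,dm=-\int_{\{u_K>s'\}}r_{u_K}\,dm\le\kappa(L).
\]
In view of the sign of $r_{u_K}$, we obtain $\int_{\{|u_K|>2L\}}|r_{u_K}|\,dm\le2\kappa(L)$. By \eqref{eq:abs}, this implies
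\[
m[|u_K|>2L]\le\frac{2\kappa(L)}{\eps\,\theta(2L)}\qquad\text{and}\qquad\int|b_K|\,dm\le2\kappa(K/3).
\]
So $(u_K)$ is tight, and $b_K\to0$ in $L^1(m)$.

\emph{Step 3: the limit.} By Lemma~\ref{le:monotone},
\[
\eps\int\bigl(\theta(u_K)-\theta(u_{K'})\bigr)\,\theta(u_K-u_{K'})\,dm\le\int\bigl(|b_K|+|b_{K'}|\bigr)\,dm .
\]
The integrand on the left is non-negative. On $\{|u_K|\le L,\ |u_K-u_{K'}|\ge\eta\}$ it is bounded below by a positive constant that depends only on $L$ and $\eta$. Together with tightness, this shows that $(u_K)$ is Cauchy in measure. Let $v_\eps$ be its limit. Since $|r_{u_K}|\le|b_K|+1$, Lemma~\ref{le:compact}~(i) applies, and $P^{u_K}\to P^{v_\eps}$ in total variation. Therefore $r_{v_\eps}+\eps\,\theta(v_\eps)=\lim_Kb_K=0$.

\textbf{Part (iii).} Clearly (b) implies (c). Since $\delta(v_\eps)\le2\eps$, Lemma~\ref{le:compact}~(ii) shows that (c) implies (a). Applied to arbitrary sequences $\eps_n\downarrow0$, it also shows that (b) implies the final assertion.

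(a)$\Rightarrow$(b). Condition (H) holds by part~(ii). Let $v$ be a solution, and let $\pi(\zeta,\cdot)$ be a regular conditional distribution of the real-valued function $v$ given $\I$. The map $t\mapsto\int\theta(u-t)\,\pi(\zeta,du)$ decreases continuously and strictly from $1$ to $-1$. Its zero $c(\zeta)$ defines a common potential. After replacing $v$ by $v-c$, we may therefore assume that
\begin{equation}\label{eq:normal}
\int\theta(v)\,k\,dm=0\qquad\text{for all bounded common }k .
\end{equation}
Put $z_\eps=v_\eps-v$. Lemma~\ref{le:monotone} gives
\begin{equation}\label{eq:browder}
0\le E_P\bigl[e^{\nabla v}(e^{\nabla z_\eps}-1)\,\nabla\theta(z_\eps)\bigr]=-\eps\int\theta(v_\eps)\,\theta(z_\eps)\,dm\le2\eps .
\end{equation}
By \eqref{eq:elementary}, it follows that $\nabla\theta(z_\eps)\to0$ in $P$-probability. By Lemma~\ref{le:almost}~(i), every weak limit of $\theta(z_\eps)$ along a sequence $\eps_n\downarrow0$ is common. So \eqref{eq:normal} implies $\int\theta(v)\,\theta(z_\eps)\,dm\to0$. Moreover, $\int\theta(v_\eps)\,\theta(z_\eps)\,dm\le0$ by \eqref{eq:browder}. Hence
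\[
0\le\int\bigl(\theta(v+z_\eps)-\theta(v)\bigr)\,\theta(z_\eps)\,dm\le-\int\theta(v)\,\theta(z_\eps)\,dm\longrightarrow0 .
\]
The first integrand is non-negative and bounded away from zero on $\{|v|\le L,\ |z_\eps|\ge\eta\}$. Thus $z_\eps\to0$ in measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sets}]
(d)$\Rightarrow$(a). For every $D$ we have $\Lambda(D)=Q[\partial^+D]-Q[\partial D\setminus\partial^+D]$. If $P[\partial^+D_n]\to0$, then $Q[\partial^+D_n]\to0$, and (H) follows. If also $\Lambda(D_n)\to0$, then $Q[\partial D_n]\to0$. Hence $P[\partial D_n]\to0$, and $\dist(D_n)\to0$ by rigidity.

(a)$\Rightarrow$(b). Condition (H$+$) is the same for all $P'\in\mathcal P$, so it suffices to treat $P$. By Theorem~\ref{th:general}~(ii), there are admissible $v_n$ with $\delta(v_n)\to0$. Take any such sequence and centre it. We claim that it is then tight.

If it is not, then after passing to a subsequence there are $\alpha>0$ and $L_n\to\infty$ with $m[|v_n|>2L_n]\ge\alpha$ and $\delta(v_n)\le1$. Apply Lemma~\ref{le:level} on $(L_n,2L_n)$ and on $(-2L_n,-L_n)$. In both cases we obtain level sets $D_n$ of $v_n$ with
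\[
P[\partial^+D_n]\le2/L_n\qquad\text{and}\qquad\Lambda(D_n)\ge-2/L_n-\delta(v_n).
\]
Condition (H) forces $\Lambda(D_n)\to0$, and then (H$+$) gives $\dist(D_n)\to0$. By \eqref{eq:centred}, $m[|v_n|>2L_n]\to0$, which is a contradiction. This proves the claim.

Lemma~\ref{le:compact}~(ii) now provides a solution $v$ with
\begin{equation}\label{eq:stable}
\nabla v_n\to\nabla v\ \text{ in $P$-probability},\qquad P^{v_n}\to P^v\ \text{ in total variation}.
\end{equation}

(b)$\Rightarrow$(c). The probability densities $f$ form a closed subset of $L^1(P)$. Within it, $\mathcal P$ is the intersection of the relatively open sets $\{f:P[f=0]<1/k\}$, $k\in\mathbb N$. So $\mathcal P$ is a non-empty Baire space, and it is not meagre in itself.

(c)$\Rightarrow$(d). Some $P'\in\mathcal P$ has an FJS with marginals $\mu,\nu$, and this FJS is equivalent to $P$. It remains to show that $P$ is rigid. Suppose that it is not, and choose $\alpha>0$ such that $P[\partial D]$ takes arbitrarily small values on sets with $\dist(D)\ge\alpha$. For $L\in\mathbb N$, let $\mathcal P_L$ consist of those $P'\in\mathcal P$ for which there is a solution $u$ with $m[|u|>L]\le\alpha/4$. The set in (c) is $\bigcup_L\mathcal P_L$. So the closure of some $\mathcal P_L$ contains a non-empty open set $U$.

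Choose $R_0\in U\cap\mathcal P_L$, with a solution $u_0$ as in the definition of $\mathcal P_L$. Put $Q=e^{\nabla u_0}R_0$ and $t=4L+3$. For a set $D$, let $R=\exp(-t\nabla\one_D-a)\,R_0$, where the constant $a$ makes $R$ a probability measure. Choose $D$ with $\dist(D)\ge\alpha$ and with $P[\partial D]$ so small that $R\in U$ and $|a|\le1$. Then
\[
Q=e^{\nabla w}R,\qquad\text{where }\ w=u_0+t\,\one_D+a\,\one_{\Omega_X}.
\]
Since $R\in U$, there are $R_j\in\mathcal P_L$, $j\ge1$, with $R_j\to R$. Let $u_j$ be corresponding solutions, and define
\[
z_j=w-u_j,\qquad k_j=\min\bigl((z_j-2L-1)^+,1\bigr).
\]
Outside a set of $m$-measure at most $\alpha/2$ we have $|z_j-t\,\one_D|\le2L+1$, and therefore $k_j=\one_D$. Thus $\int|k_j-\one_D|\,dm\le\alpha/2$. This contradicts Lemma~\ref{le:almost}~(ii) once we show that $\nabla k_j\to0$ in probability.

Let $\xi_j=dR_j/dR$, so that $\xi_j\to1$ in $L^1(R)$. The distribution $Q_j=e^{\nabla u_j}R_j=e^{-\nabla z_j}\xi_j\,Q$ has the same marginals as $Q$. Hence
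\[
0=\int\nabla k_j\,d(Q-Q_j)=E_Q\Bigl[\bigl((1-\xi_j)+\xi_j(1-e^{-\nabla z_j})\bigr)\nabla k_j\Bigr].
\]
Let $G_M=\{|w(X)|\le M,\ |w(Y)|\le M\}$. Both $Q$ and $Q_j$ give the complement of $G_M$ probability at most $m[|w|>M]$, and $dQ/dR\le e^{2M}$ on $G_M$. Since $|\nabla k_j|\le1$, it follows that
\[
E_Q\bigl[\one_{G_M}\,\xi_j\,(1-e^{-\nabla z_j})\,\nabla k_j\bigr]\le2\,m[|w|>M]+e^{2M}E_R\bigl[|1-\xi_j|\bigr].
\]
The integrand on the left is non-negative. Letting first $j\to\infty$ and then $M\to\infty$ shows that $\xi_j(1-e^{-\nabla z_j})\nabla k_j\to0$ in probability. Now $\xi_j\to1$ in probability, and \eqref{eq:elementary} applies to the pair $(-\nabla z_j,-\nabla k_j)$. Hence $\nabla k_j\to0$ in probability, as required.

Finally, assume (a)--(d) and let $\delta(v_n)\to0$. Centring does not change gradients, and all solutions have the same gradient. So \eqref{eq:stable} holds. Choose common $c_n$ such that $v_n-v-c_n$ is centred. As $P$ is rigid, Lemma~\ref{le:almost}~(iii) gives $v_n-c_n\to v$ in measure.
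\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
For a potential $z$, let $\tau_Lz=\max(-L,\min(z,L))$. Then $\nabla\tau_Lz$ is bounded, lies between $0$ and $\nabla z$, and converges to $\nabla z$ as $L\to\infty$. Its expectation under a distribution depends only on the marginals of that distribution.

(a)$\Rightarrow$(b). Apply Theorem~\ref{th:sets} with $\mu=Q_X$ and $\nu=Q_Y$.

(b)$\Rightarrow$(c). Let $P^v$ and $Q'$ both have the marginals of $Q$. The Gibbs variational inequality gives
\[
\KL(Q'\,\|\,P)\ge E_{Q'}[\nabla\tau_Lv]-\log E_P[e^{\nabla\tau_Lv}]=E_{P^v}[\nabla\tau_Lv]-\log E_P[e^{\nabla\tau_Lv}].
\]
Since $e^{\nabla\tau_Lv}\le1+e^{\nabla v}$, the logarithm tends to $0$ as $L\to\infty$. Since $(\nabla v)^-$ is $P^v$-integrable, Fatou's lemma yields $\KL(Q'\,\|\,P)\ge E_{P^v}[\nabla v]=\KL(P^v\,\|\,P)$.

(c)$\Rightarrow$(d). Every $Q$ as in (d) has finite relative entropy.

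(d)$\Rightarrow$(a). Suppose that $P$ is not rigid, and take $w_n$, $\psi$ and $N$ from Lemma~\ref{le:bad}. Put $Q=e^{\psi-a}P$ with $a=\log E_P[e^\psi]$. Because $|\psi|\le N$, this $Q$ is as in (d). So some $P^v$ has the marginals of $Q$. Write $P^v=e^\chi Q$, and define
\[
z_n=v-w_n+a\,\one_{\Omega_X},\qquad\sigma_n=\psi-\nabla w_n .
\]
Then $\chi=\nabla v-\psi+a$ and $\nabla z_n=\chi+\sigma_n$. Equality of the marginals gives
\[
E_Q\bigl[(e^\chi-1)\,\nabla\tau_Lz_n\bigr]=0 .
\]
The integrand can be negative only where $\chi$ and $\chi+\sigma_n$ have opposite signs. There, both $|\chi|$ and $|\chi+\sigma_n|$ are at most $|\sigma_n|$. So the negative part of the integrand is at most $|\sigma_n|e^{|\sigma_n|}$. Its positive part has the same expectation as its negative part. Letting $L\to\infty$, Fatou's lemma gives
\[
E_Q\Bigl[\bigl((e^\chi-1)(\chi+\sigma_n)\bigr)^+\Bigr]\le E_Q\bigl[|\sigma_n|\,e^{|\sigma_n|}\bigr].
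\]
We have $\sigma_n\to0$ a.s., $|\sigma_n|\le2N$ and $dQ/dP\le e^{N-a}$. So the right-hand side tends to $0$ by dominated convergence. A second application of Fatou's lemma gives $E_Q[(e^\chi-1)\chi]=0$. Thus $\chi=0$, and $\psi=\nabla v+a$ is a gradient. This contradicts Lemma~\ref{le:bad}.

(e)$\Rightarrow$(a). This is immediate from Lemma~\ref{le:bad}.

(a)$\Rightarrow$(e). Let $\nabla v_n\to\psi$ in $P$-probability, where we may assume that the $v_n$ are centred. If $(v_n)$ were not tight, then along a subsequence there would be $\alpha>0$ and $L_n\to\infty$ with $m[|v_n|>L_n]\ge\alpha$. But $v_n/L_n$ is centred and $\nabla(v_n/L_n)\to0$ in probability, which contradicts Lemma~\ref{le:almost}~(iii). So $(v_n)$ is tight, and $\psi$ is a gradient by Lemma~\ref{le:gradient}.
\end{proof}

\end{document}
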